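# Implicit Regularization with Black-box Compression Algorithms in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** GD-COPER recovers a signal from $m$ phaseless Gaussian measurements by alternating a gradient step on a quartic loss with a call to a compression algorithm. Its known guarantee requires $m$ to be quadratic in the rate $r$ of the code, because a codeword aligned with one sensing vector can ruin the gradient. We ask whether a compressor can find such a codeword from the gradients it receives. The answer is a sharp threshold in its total output. Over $o(\log m)$ rounds of exact cubic queries, no black box, however discontinuous, can align with a sensing vector unless it emits $(b_3-o(1))m/\log^2m$ nats, where $b_3=8\pi^3/(729\sqrt3)$. This many nats suffice. Consequently, unmodified GD-COPER converges for every code from $O(r\log^3r)$ measurements, given a fixed start with constant correlation. We also construct a nearest-neighbor code that drives GD-COPER away from the signal when $m$ is of order $r\log^2r$.

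## I. Introduction

### A. Motivation

Let $x\in\mathbb C^n$ be a unit vector, observed through $y=|Ax|$. The matrix $A$ has rows $a_1^*,\dots,a_m^*$ and i.i.d. $\mathcal{CN}(0,1)$ entries. Bakhshizadeh, Maleki and Jalali [1] showed how to recover $x$ using a compression code of rate $r$. Their exhaustive search, COPER, needs $O(r)$ measurements. Their iterative method, GD-COPER, is guaranteed to work when $m\gtrsim r^2$.

The square has a simple source. Among $2^r$ unit codewords there may be one with $|a_1^*z|^2\approx r$. At that codeword, the first measurement alone contributes about $r^2/m$ to the normalized loss. An analysis that covers all codewords must allow for this.

The compressor, however, never sees $a_1$. It sees only weighted sums of all the sensing vectors. On the other hand, it sees these sums exactly, it may process them discontinuously, and its output determines the next weights. This suggests two questions.

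1. How many bits must a black box emit before it can steer the iterates toward a sensing vector?
2. Can an ordinary nearest-neighbor encoder do so, and how many measurements does GD-COPER need as a result?

### B. Background on compression algorithms and GD-COPER

A rate-$r$ code consists of maps $\mathcal E:\mathbb C^n\to\{0,1\}^r$ and $\mathcal D:\{0,1\}^r\to\mathbb C^n$. Its codebook is the range of $\mathcal D$. The experiments in [1] change the rate between iterations, so we allow iteration $t$ to use its own code, of rate $r_t\ge1$. From a unit vector $z_0$, GD-COPER computes

$$
w_t=(|Az_t|^2-y^2)\odot Az_t,\qquad s_{t+1}=z_t-\tfrac1mA^*w_t,\qquad z_{t+1}=\mathcal D_{t+1}(\mathcal E_{t+1}(s_{t+1})),\tag{1}
$$

where $\odot$ is the entrywise product. This is the iteration of [1, Theorem 2], with the same step size, after rescaling $A$ to unit variance. We keep the assumptions made there:

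- Every codeword has unit norm.
- Every $e^{i\theta}x$ lies within $\delta_t$ of the $t$-th codebook.
- For every $s$, the output $\mathcal D_t(\mathcal E_t(s))$ lies within $\gamma_t$ of a codeword nearest to $s$.

Write $\operatorname{dist}(z)=\min_\theta\|z-e^{i\theta}x\|$, $\varepsilon_t=\operatorname{dist}(z_t)$ and $\rho_t=|x^*z_t|=1-\varepsilon_t^2/2$.

Logarithms are natural, and $L=\log m$. A vector or matrix is *standard* if its entries are i.i.d. $\mathcal{CN}(0,1)$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The dimension, signal, start and codes may depend on $m$, but not on $A$.

### C. Summary of contributions

Theorem 1 answers the first question, with an exact constant, for polynomial queries of every fixed degree $p\ge2$. The critical output is $b_pm/\log^{p-1}m$ nats. Below it, every unit iterate satisfies $\|Az_t\|_\infty=O(\sqrt{\log m})$, as it would if it were independent of $A$.

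Theorems 2 and 3 address the second question. Let $R=\sum_t r_t$ be the total rate over $o(\log m)$ iterations. GD-COPER contracts for all codes when $m\ge4R\log^2m$. It can be thrown off the signal when $m$ is a small constant times $R\log^2m$.

For a single code, the comparison with [1] is as follows.

| | Guarantee in [1] | Corollary 1 |
|---|---|---|
| Measurements | $O(r^2)$ | $O(r\log^3r/\log\log r)$ |
| Initial correlation $\rho_0$ | above $1/2$ | at least $C\sqrt{(r+L)/m}$ |
| Contraction factor | a constant | $O(\sqrt{(r+L)/m})$ |
| Error floor when $\gamma=0$ | $O(\delta)$ | $(1+o(1))\delta$ |

### D. Related work

The authors of [1] leave open whether the square comes from their proof, their algorithm, or polynomial-time computation in general. For the quartic loss of Wirtinger flow [2], the sparse analysis in [3] is also quadratic. Soltanolkotabi [4] obtains nearly linear sample complexity under general constraints, but with steps of order $1/n$.

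Changing the algorithm avoids the heavy tails. Truncation does so in [5]. The amplitude loss gives linear sample complexity from a close start [4]; see [6] for related guarantees with generative priors. We do not improve the sample complexity of those methods.

Ma, Wang, Chi and Chen [7] proved that unconstrained gradient descent stays incoherent with the sensing vectors when $m\gtrsim n\log n$; see also [8]. They call this implicit regularization. Their proof compares the run with one in which a measurement is deleted. The two runs must stay close, which a discontinuous compressor need not allow. To our knowledge, implicit regularization has not been proved for arbitrary nonconvex projections, and the threshold in Theorem 1 is new.

We use the Gaussian conditioning technique of [9], [10], which extends to nonseparable Lipschitz maps [11]. Versions for a growing number of iterations of specific algorithms appear in [12]–[14]. The closest is Wu and Zhou's analysis of tensor power iteration [13]. Counting output sequences is a standard idea in adaptive data analysis [15], and controlling polynomial least squares through a reproducing kernel is also classical [16]. Our contribution is to apply such a kernel bound to the span of all past queries, which removes any regularity assumption on the update.

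### E. Organization of the paper

Section II states the threshold. Section III applies it to GD-COPER, and Section IV gives the counterexample. Section V discusses the assumptions. Section VI contains the remaining proofs.

## II. Theoretical Guarantees for Arbitrary Black Boxes

Fix $x$ and $z_0$. A *degree-$p$ procedure* runs for rounds $t=0,\dots,T-1$. In round $t$ it chooses a polynomial $f_t$ of degree at most $p$ in $t+2$ complex variables and their conjugates. It receives

$$
A^*w_t=\sum_{k=1}^m f_t(a_k^*x,a_k^*z_0,\dots,a_k^*z_t)\,a_k
$$

and outputs $z_{t+1}$. Its choices may be arbitrary measurable functions of the answers received so far. Iteration (1) is a degree-3 procedure with at most $2^R$ output sequences.

For $p\ge2$, define

$$
c_p=\frac{2^p}{p!},\qquad b_p=\frac{(p-1)^{p-1}}{c_p\,p^p}\left(\frac{\pi}{p\sin(\pi/p)}\right)^p .
$$

In particular, $b_3=8\pi^3/(729\sqrt3)\approx0.196$.

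**Theorem 1.** *Fix $p\ge2$.*

*(i) For every $0<b<b_p$ there is a constant $B$ with the following property. Consider a degree-$p$ procedure with $T=o(L)$ rounds. Suppose that $V_T=\operatorname{span}(x,z_0,\dots,z_T)$ is always contained in one of at most $\exp(bm/L^{p-1})$ fixed subspaces of dimension at most $D$, where $TD=o(m/L^{p-1})$. Then w.h.p.*

$$\max_k\|P_{V_T}a_k\|\le B\sqrt L .$$

*In particular, this holds if there are at most $\exp(bm/L^{p-1})$ output sequences.*

*(ii) For every $B$, in sufficiently large dimension, there is a degree-$p$ procedure with a bounded number of rounds and at most $\exp(b_pm/L^{p-1})$ output sequences whose last output is a unit vector with $\|Az_T\|_\infty\ge B\sqrt L$ w.h.p.*

*Remark 1.* A union bound over output sequences gives only $|a_k^*z_t|^2\lesssim m/L^{p-1}$ for unit iterates. Part (i) replaces this by $O(L)$, with no dependence on $n$.

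*Roadmap of the proof.* On the span of the iterates, $A$ acts as a standard matrix plus a correction. The total energy of the correction is at most the number of nats emitted, up to lower-order terms. Each of its columns is a combination of earlier weight vectors, so it is a polynomial of degree $p$ in the rows seen so far. Such a vector can be large only on rows that are already large. The resulting scalar growth inequality allows blow-up exactly at $b_p$. Details are in Section VI-C.

## III. Theoretical Guarantees of GD-COPER

**Theorem 2.** *Suppose that $T=o(L)$ and $m\ge4L^2\sum_{t=1}^T r_t$. Let $r=\max_t r_t$ and $\eta=C\sqrt{(r+L)/m}$, where $C$ is a suitable absolute constant. Then w.h.p., for every $0\le t<T$ with $\rho_t>0$,*

$$\varepsilon_{t+1}\le\delta_{t+1}+\gamma_{t+1}+2\eta\,\varepsilon_t/\rho_t.\tag{2}$$

We state the main consequence before proving the theorem.

**Corollary 1.** *Use a single code of rate $r$, with $\bar\delta=\delta+\gamma\le1/2$. Suppose that*

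$$m\ge5r\,\frac{\log^3m}{\log\log m},\qquad\rho_0\ge6\eta .$$

*Let $T=\lceil L/\log L\rceil$. Then w.h.p.*

$$\varepsilon_t\le\frac{\bar\delta}{1-4\eta}+(4\eta)^{t-1}\qquad(1\le t\le T).\tag{3}$$

*In particular, $\varepsilon_T\le(1+o(1))\bar\delta+L/m$. If $\bar\delta\le r^{-1/2}$, then (3) holds for all $t\ge1$.*

*Remark 2.* For codes of $\alpha$-dimension $\kappa$, [1] takes $\delta=1/n$ and $r=O(\kappa\log n)$. Its requirement of $\kappa^2\log^2n$ measurements becomes $O(\kappa\log n\cdot\log^3(\kappa\log n))$ for the same algorithm. The white-image start used in [1] is independent of $A$. For a nonnegative signal, its correlation is $\rho_0=\|x\|_1/\sqrt n$.

*Proof of Theorem 2.* Since $(\log2)/4<b_3$, Theorem 1 gives $\|Az_t\|_\infty\le B\sqrt L$ for all $t\le T$, with $B$ absolute. We may take $B\ge8$.

Let $x_t$ be the rotation of $x$ nearest to $z_t$. Apply Lemma 4 of Section VI-D to $z_0$ and all the codewords, with $H=r+L$. It gives $s_{t+1}=\rho_tx_t+\xi(z_t)$, where

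$$|\operatorname{Re}(c-c')^*\xi(z_t)|\le\eta\,\varepsilon_t\|c-c'\|$$

for all codewords $c,c'$.

In the next codebook, let $c$ be a codeword nearest to $s_{t+1}$ with $\|z_{t+1}-c\|\le\gamma_{t+1}$. Let $c'$ be a codeword within $\delta_{t+1}$ of $x_t$. Both have unit norm, so $\operatorname{Re}(c-c')^*s_{t+1}\ge0$. Therefore

$$
\frac{\rho_t}{2}\big(\|c-x_t\|^2-\|c'-x_t\|^2\big)\le\eta\,\varepsilon_t\big(\|c-x_t\|+\|c'-x_t\|\big).
$$

Hence $\|c-x_t\|\le\delta_{t+1}+2\eta\varepsilon_t/\rho_t$, which proves (2). ∎

*Proof of Corollary 1.* For large $m$, we have $4rTL^2\le m$ and $4\eta\le1/L$. Since $\varepsilon_0\le\sqrt2$, inequality (2) gives $\varepsilon_1\le\bar\delta+1/2\le1$. Whenever $\varepsilon_t\le1$, we have $\rho_t\ge1/2$, and so

$$\varepsilon_{t+1}\le\bar\delta+4\eta\varepsilon_t\le1.$$

This proves (3). Also $(4\eta)^{T-1}\le L/m$.

By a union bound, w.h.p. every codeword satisfies

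$$\|Ac\|_\infty\le2\sqrt L+\operatorname{dist}(c)\sqrt{r+2L}.$$

Suppose that $\bar\delta\le r^{-1/2}$ and that (3) holds at some $t\ge T$. Then $\varepsilon_t\le3r^{-1/2}$, so $\|Az_t\|_\infty\le8\sqrt L$. The event of Lemma 4 is uniform over codewords, so the proof of (2) applies at time $t$. Induction completes the argument. ∎

The subspace form of Theorem 1 also covers thresholding without quantization.

**Corollary 2.** *Let $x$ be $k$-sparse, with $k\log n\cdot\log^3m\le m\le n$. In (1), obtain $z_{t+1}$ by keeping the $k$ largest entries of $s_{t+1}$ in modulus and normalizing. If $\rho_0\ge C'\sqrt{k\log n/m}$ for a suitable absolute constant $C'$, then w.h.p. $\varepsilon_T\le2L/m$ at $T=\lceil L/\log L\rceil$.*

*Proof.* The iterates lie in the span of $x$, $z_0$ and $Tk$ coordinate vectors. Both $Tk\log n$ and $T(Tk+2)$ are $o(m/L^2)$, so Theorem 1 applies.

Apply Lemma 4, with $B+1$ in place of $B$, to $z_0$ together with an $n^{-10}$-net of the unit $k$-sparse vectors. Here $H=O(k\log n)$. W.h.p. every row of $A$ has norm at most $2\sqrt n$, so $\xi$ is bounded by $O(n^2)$ and is $O(n^2)$-Lipschitz on the unit sphere. The vector $z_{t+1}$ is a nearest unit $k$-sparse vector to $s_{t+1}$. Comparing it with $x_t$ and passing to net points gives

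$$\tfrac12\rho_t\|z_{t+1}-x_t\|^2\le\eta\,\varepsilon_t\|z_{t+1}-x_t\|+O(n^{-8}),$$

with $\eta=O(\sqrt{k\log n/m})$. For $\rho_t\ge m^{-1/2}$, this yields (2) with $\bar\delta=n^{-3}$. Iterate as in Corollary 1. ∎

## IV. A Compression Code That Defeats GD-COPER

The procedure in Theorem 1(ii) chooses its own queries. We now show that an exact nearest-neighbor encoder inside (1) already causes failure at the same order of rate.

**Theorem 3.** *For every $\delta\in(0,1/2]$ there is a constant $K'$ with the following property. Let $T=\lceil\log_2L\rceil$ and $n\ge K'Tm/L^2$. There are unit vectors $x,z_0$ with $\|z_0-x\|\le\delta$, and there exist both*

*(a) a sequence of $T$ codes with total rate at most $K'm/L^2$, and*

*(b) a single code with rate at most $K'm/L^2$,*

*satisfying the assumptions of Section I-B with distortion $\delta$ and $\gamma=0$. With either choice, GD-COPER w.h.p. produces an iterate orthogonal to $x$ within $T$ iterations.*

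*Remark 3.* Part (a) shows that the measurement condition in Theorem 2 has the optimal order. The example also fits in a dimension with $m\gg n\log n$. At that sample size, unconstrained Wirtinger flow converges with a suitable step and initialization [7].

*Roadmap of the proof.* The encoder records the signs of the gradient on a fresh block of coordinates. This adds a small multiple of $w_t$ to $Az_{t+1}$, so the largest entry is roughly cubed at each step. For a single code, the global phase of the iterate serves as a counter that selects the next block. Details are in Section VI-E.

## V. Discussion of the Assumptions

The start must be independent of $A$. It may be fixed in advance or computed from separate measurements. We do not construct an initializer.

The results are asymptotic and use Gaussian measurements. They do not cover coded diffraction patterns. The constant $b_3$ is sharp for the class of all cubic queries; for iteration (1), we prove sharpness only in order.

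For a single code, a factor of $\log r/\log\log r$ separates Corollary 1 from Theorem 3(b), and we do not close this gap. When $\bar\delta>r^{-1/2}$, the guarantee reaches the distortion floor but does not cover arbitrarily long runs. Finally, Theorem 3 has fixed distortion and rules out bounds valid along the whole trajectory, such as (3). It does not rule out returning the best iterate.

## VI. Proofs

### A. Preliminaries

For a standard $g\in\mathbb C^d$, Gaussian concentration gives

$$\mathbb P(\|g\|>\sqrt d+s)\le e^{-s^2}.\tag{4}$$

We also use Gaussian hypercontractivity: for fixed $q$ and degree, the $L^q$ norm of a Gaussian polynomial is at most a dimension-free constant times its $L^2$ norm.

**Lemma 1** (conditioning [9], [10]). *Suppose that products $Au$ and $A^*q$ are observed in sequence, each vector being determined by earlier observations. Let $V$ and $W$ be the spans of the vectors $u$ and $q$ used so far. Given the observations, $P_W^\perp AP_V^\perp$ is distributed as $P_W^\perp A'P_V^\perp$, with $A'$ an independent standard matrix.*

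*Proof.* Each new observation is a known vector plus a linear image of one orthogonal component of the remaining Gaussian matrix. The complementary component is independent of it. Use induction. ∎

**Lemma 2** (selection from a block). *Let $A'$ be a standard $m\times d$ matrix independent of a $\sigma$-field $\mathcal F$, and let $\omega$ be an $\mathcal F$-measurable unit vector. Put $g=\operatorname{Re}(A'^*\omega)\sim N(0,I/2)$, and let $h$ be a real unit vector determined by $g$. With an auxiliary $\zeta\sim N(0,1/2)$,*

$$A'h=G+(h^\top g-\zeta)\,\omega,\tag{5}$$

*where $G$ is standard and independent of $(\mathcal F,g)$. If a unit vector $\omega'$ is determined by $(\mathcal F,g,A'h)$, then*

$$\operatorname{Re}(A'^*\omega')=g\cos\psi+g'\sin\psi+h\big(\operatorname{Re}G^*\omega'-\zeta\cos\psi-h^\top g'\sin\psi\big),\tag{6}$$

*where $\cos\psi=\operatorname{Re}\omega^*\omega'$ and $g'$ is an independent copy of $g$.*

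*Proof.* Regard $A'$ as a real $2m\times d$ matrix. Let $\Pi$ be the real orthogonal projection away from $\omega$. Then

$$A'=\omega g^\top+\Pi A'hh^\top+\Pi A'(I-hh^\top).$$

Given $(\mathcal F,g)$, the last two terms are independent isotropic Gaussians on their subspaces. Setting $G=\Pi A'h+\zeta\omega$ gives (5). The transpose of the last term maps $\omega'$ to a vector conditionally distributed as $\sin\psi\,(I-hh^\top)g'$. This gives (6). ∎

### B. Polynomials of perturbed Gaussian vectors

For a polynomial $f$ in $d$ complex variables and their conjugates, write $\|f\|^2=\mathbb E|f(g)|^2$, with $g$ standard. Constants here depend only on $p$.

**Lemma 3.** *Let $1\le d\le L$, and let $f$ range over polynomials of degree at most $p$.*

*(a) For all $u\in\mathbb C^d$,*

$$|f(u)|^2\le\big(c_p\|u\|^{2p}+C(d+\|u\|^2)^{p-1}\big)\|f\|^2 .$$

*(b) Let $G$ be a standard $m\times d$ matrix, and let $\epsilon_m\to0$. W.h.p., simultaneously for all $f$ and all matrices $M$ with $\|M\|_F^2\le\epsilon_mm$,*

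$$\sum_k|f(G_{k\cdot}+M_{k\cdot})|^2\ge(1-o(1))\,m\|f\|^2 .$$

*Proof.* (a) Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials in the $2d$ real coordinates of $\sqrt2u$. Mehler's formula states that

$$\sum_\alpha\tau^{|\alpha|}\mathsf h_\alpha^2=(1-\tau^2)^{-d}\exp\!\Big(\frac{2\tau\|u\|^2}{1+\tau}\Big).$$

The coefficient of $\tau^j$ is $(2\|u\|^2)^j/j!$ plus a polynomial in $(d,\|u\|^2)$ of degree less than $j$. Sum over $j\le p$ and apply Cauchy–Schwarz to the Hermite expansion of $f$.

(b) Let $\hat{\mathbb E}$ denote the average over the rows of $G$. The polynomials of degree at most $4p$ have an orthonormal basis $\{\psi_i\}$ of size at most $(2L+1)^{4p}$. Thus

$$\mathbb E\sum_i|\hat{\mathbb E}\psi_i-\mathbb E\psi_i|^2\le(2L+1)^{4p}/m .$$

By Markov's inequality, w.h.p. every such polynomial $F$ satisfies $|\hat{\mathbb E}F-\mathbb EF|\le m^{-1/4}\|F\|$.

Normalize $\|f\|=1$, and put $F_1=\sum_{j=1}^p\|\nabla^jf\|_F^2$, using real derivatives. The Hermite expansion gives $\mathbb EF_1\le C$. By hypercontractivity, $|f|^2$, $|f|^4$ and $F_1$ have bounded $L^2$ norms. Hence, uniformly in $f$,

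$$\hat{\mathbb E}|f|^2=1+o(1),\qquad\hat{\mathbb E}|f|^4\le C,\qquad\hat{\mathbb E}F_1\le C.$$

At most a fraction $\epsilon_m^{1/2}$ of the rows have $\|M_{k\cdot}\|>\epsilon_m^{1/4}$. By Cauchy–Schwarz, they contribute $o(1)$ to $\hat{\mathbb E}|f|^2$. On every other row, Taylor's formula gives

$$|f(G_{k\cdot}+M_{k\cdot})-f(G_{k\cdot})|^2\le C\epsilon_m^{1/2}F_1(G_{k\cdot}).$$

The triangle inequality on these rows proves (b). ∎

### C. Proof of Theorem 1

Set

$$\lambda=\frac1{(p-1)b_p},\qquad\vartheta(v)=\frac1{1+c_pv^p/\lambda}.$$

We have $\int_0^\infty(1+s^p)^{-1}ds=\pi/(p\sin(\pi/p))$ and $v\vartheta'=-p\vartheta(1-\vartheta)$. A change of variables and an integration by parts give

$$\int_0^\infty\vartheta=1+\lambda b_p,\qquad\int_0^\infty\vartheta(1-\vartheta)=\lambda b_p,\qquad\int_0^\infty\vartheta^2=1.\tag{7}$$

**Part (i).**

*Step 1: decomposition.* Put $z_{-1}=x$ and $V_t=\operatorname{span}(z_{-1},\dots,z_t)$. Put $W_t=\operatorname{span}(w_0,\dots,w_t)$, with $W_t=\{0\}$ for $t<0$. Apply Gram–Schmidt to the $z_t$ and to the $w_t$, obtaining $u_t$ and $q_t$. Use the zero vector when no new direction appears. The sequence of observations

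$$Au_{-1},\ Au_0,\ A^*q_0,\ Au_1,\ A^*q_1,\ \dots,\ Au_T$$

determines the run and has the form required by Lemma 1.

With independent auxiliary standard vectors $\chi_t,\chi_t'$, define

$$
G_t=P_{W_{t-1}}^\perp Au_t+P_{W_{t-1}}\chi_t,\qquad M_t=P_{W_{t-1}}(Au_t-\chi_t),\qquad g_t=P_{V_t}^\perp A^*q_t+P_{V_t}\chi_t'.
$$

If $u_t=0$, instead put $G_t=\chi_t$ and $M_t=0$. If $q_t=0$, put $g_t=\chi_t'$.

By Lemma 1, each $G_t$ and each $g_t$ is standard conditionally on everything before it. They are therefore independent standard vectors. Let $G$ and $M$ have columns $G_t$ and $M_t$, and put $U=G+M$. Then $U_t=Au_t$ whenever $u_t\ne0$, and always $M_t\in W_{t-1}$.

*Step 2: energy of the correction.* If $s<t$, then $u_t\perp V_s$, so $|q_s^*Au_t|\le|g_s^*u_t|$. Apply (4) and a union bound over the permitted subspaces. W.h.p.,

$$
\sum_t\|P_{W_{t-1}}Au_t\|^2\le\sum_{s=0}^{T-1}\|P_{V_T}g_s\|^2\le\Big(\sqrt{TD}+\sqrt{bm/L^{p-1}+L}\Big)^2 .
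$$

Also $\mathbb E\sum_t\|P_{W_{t-1}}\chi_t\|^2\le T^2$. Applying (4) once more to the rows of $G$, we obtain w.h.p.

$$\|M\|_F^2\le(b+o(1))\frac m{L^{p-1}},\qquad\max_k\|G_{k\cdot}\|^2\le(1+o(1))L.\tag{8}$$

*Step 3: growth of one row.* Work on the events of (8) and Lemma 3(b). Fix any row $k$, and define

$$v_t=\frac1L\sum_{j\le t}|U_{kj}|^2,\qquad\alpha_t=\frac{|G_{kt}|^2}{L},\qquad\beta_t=\frac{L^{p-1}}m\|M_t\|^2,$$

with $v_{-2}=0$.

Every $w\in W_t$ is obtained by evaluating one polynomial of degree at most $p$ on the rows of $(U_{-1},\dots,U_t)$. That polynomial depends on the data, but Lemma 3 is uniform over polynomials. For any fixed $\epsilon>0$ and large $m$, its two parts give

$$|w_k|^2\le\frac{L^p}{m}\,\ell(v_t)\,\|w\|^2,\qquad\ell(v)=(c_p+\epsilon)v^p+\epsilon .$$

Take $w=M_{t+1}$. By Cauchy–Schwarz,

$$
v_{t+1}-v_t\le\Big(\sqrt{\alpha_{t+1}}+\sqrt{\ell(v_t)\beta_{t+1}}\Big)^2\le(\alpha_{t+1}+\lambda\beta_{t+1})\Big(1+\frac{\ell(v_t)}\lambda\Big).
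$$

Since $\ell$ is increasing, summing over $t$ and using (8) gives

$$\int_0^{v_T}\frac{dv}{1+\ell(v)/\lambda}\le1+\lambda b+o(1).$$

Because $b<b_p$, the first identity in (7) lets us choose $\epsilon$ and $B$ so that the integral over $[0,B^2]$ exceeds $1+\lambda b$. Hence $v_T\le B^2$ for every row. Finally, $\|P_{V_T}a_k\|^2\le Lv_T$.

**Part (ii).** Let $\Delta=B^2/T$, $\vartheta_t=\vartheta(t\Delta)$ and $\beta_t=\Delta\vartheta_t(1-\vartheta_t)/\lambda$. By (7), a sufficiently large fixed $T$ gives

$$\sum_{t=0}^T\Delta\vartheta_t^2<1,\qquad\sum_{t=1}^T\beta_t<b_p.\tag{9}$$

Let $h_0$ be a coordinate vector. For each $1\le t\le T$, reserve a fresh block of $\lfloor\exp(\beta_tm/L^{p-1})\rfloor$ coordinates. Set

$$z_t=\frac{h_0+\dots+h_t}{\sqrt{t+1}},\qquad w_t=\mathsf h_p\big(\sqrt2\operatorname{Re}Az_t\big),$$

where $\mathsf h_p$ is the normalized univariate Hermite polynomial, applied entrywise. Choose $h_{t+1}$ to be the coordinate vector in block $t+1$ that maximizes $\operatorname{Re}h^*A^*w_t$. By (9), the number of output sequences is as claimed.

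The maximum of $N$ independent $N(0,1/2)$ variables is $(1+o(1))\sqrt{\log N}$ in probability. Thus (5) gives independent standard vectors $G_0=Ah_0,G_1,\dots,G_T$ with

$$Ah_t=G_t+(1+o(1))\sqrt{\frac{\beta_tm}{L^{p-1}}}\,\frac{w_{t-1}}{\|w_{t-1}\|}.\tag{10}$$

We claim that, for every fixed $q$, the vector $Az_t$ differs from $(G_0+\dots+G_t)/\sqrt{t+1}$ by $o(m^{1/q})$ in $\ell_q$, in probability. This is trivial for $t=0$. If it holds at $t$ for all $q$, then Hölder's inequality and the law of large numbers give $\|w_t\|^2=(1+o(1))m$ and $\|w_t\|_q=O(m^{1/q})$. Equation (10) then gives the claim at $t+1$.

A given row satisfies $|G_{kt}-\vartheta_t\sqrt{\Delta L}|\le1$ for all $t\le T$ with probability $m^{-\sum_t\Delta\vartheta_t^2-o(1)}$. By (9) and independence of the rows, such a row exists w.h.p.

On this row, we show by induction that $a_k^*h_t=(1+o(1))\sqrt{\Delta L}$. This holds for $t=0$. If it holds before time $t$, then $a_k^*z_{t-1}=(1+o(1))\sqrt{t\Delta L}$. The correction in (10) is therefore

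$$(1+o(1))\sqrt{\beta_tc_p(t\Delta)^pL}=(1+o(1))(1-\vartheta_t)\sqrt{\Delta L}.$$

Adding $G_{kt}$ completes the induction. Hence $|a_k^*z_T|^2=(1+o(1))(T+1)\Delta L>B^2L$. ∎

### D. Concentration of the gradient at incoherent points

For a unit vector $z$, define

$$\nabla(z)=\frac1m\sum_k(|a_k^*z|^2-|a_k^*x|^2)(a_k^*z)a_k,\qquad\xi(z)=z-(x^*z)x-\nabla(z).$$

The identity $\mathbb E[(a^*Xa)aa^*]=X+\operatorname{tr}(X)I$ gives

$$\mathbb E\nabla(z)=z-(x^*z)x.\tag{11}$$

Thus $\xi(z)$ is centered.

**Lemma 4.** *Fix $B\ge2$. Let $\mathcal K$ be a fixed set of at most $e^H$ unit vectors, where $L\le H\le m/L^2$. W.h.p., all $z,c,c'\in\mathcal K$ with $\|Az\|_\infty\le B\sqrt L$ satisfy*

$$|\operatorname{Re}(c-c')^*\xi(z)|\le C_B\sqrt{H/m}\,\operatorname{dist}(z)\,\|c-c'\|.$$

*Proof.* Fix $z$ and a unit vector $v$. Choose $h=z-e^{i\theta}x$ with $\|h\|=\operatorname{dist}(z)$. For one row $a^*$, put

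$$N=|a^*z|+|a^*x|,\qquad Y=(|a^*z|^2-|a^*x|^2)\operatorname{Re}\big[(a^*z)(v^*a)\big].$$

Then $|Y|\le N^2|a^*h||a^*v|$. Let $Y'=Y\mathbf 1\{N\le2B\sqrt L\}$. Hölder's inequality and $\mathbb E|a^*v|^{4j}=(2j)!$ give, for $j\ge2$,

$$\mathbb E|Y'|^j\le C\,j!\,\|h\|^2\,(8B^2L\|h\|)^{j-2}.$$

By Bernstein's inequality, outside an event of probability $2e^{-4H}$,

$$\Big|\frac1m\sum_kY_k'-\mathbb EY'\Big|\le C_B\|h\|\Big(\sqrt{\frac Hm}+\frac{LH}m\Big)\le2C_B\|h\|\sqrt{\frac Hm}.$$

Cauchy–Schwarz gives $|\mathbb EY-\mathbb EY'|\le C\|h\|/m$.

Take a union bound over the at most $e^{3H}$ triples with $c\ne c'$, using $v=(c-c')/\|c-c'\|$. W.h.p. $\|Ax\|_\infty\le2\sqrt L$. On that event, $\|Az\|_\infty\le B\sqrt L$ implies $Y_k=Y_k'$ for all $k$. ∎

### E. Proof of Theorem 3

Put $\beta=\delta/3$ and $d=\lceil Km/L^2\rceil$, where $K=K(\delta)$ is chosen in Step 5. Implied constants may depend on $\delta$ and $K$.

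*Step 1: the codes.* Let $x,x',h_0$ be three coordinate vectors. Reserve $T$ further blocks of coordinates. Block $t$ has size $d_t=\lceil d/t^2\rceil$ in case (a), and $d_t=d$ in case (b). Let $S_t=\{\pm d_t^{-1/2}\}^{d_t}$, supported on block $t$. Define

$$\theta=\beta/T,\qquad\phi_t=(1-\beta^2)e^{t\theta^2+it\theta},\qquad\tau_t=\sqrt{1-\beta^2-|\phi_t|^2}.$$

The square root is real for $T\ge2$. Put

$$z_0=\phi_0x+\tau_0x'+\beta h_0,\qquad\mathcal N_t=\{\phi_tx+\tau_tx'+\beta h:h\in S_t\}.$$

Let $\mathcal O$ consist of $\lceil\pi/\beta\rceil$ equally spaced phase rotations of $z_0$. Since $\|z_0-x\|=\sqrt2\beta$, every rotation of $x$ is within $\delta$ of $\mathcal O$.

In case (a), iteration $t$ uses the codebook $\mathcal O\cup\mathcal N_t\cup S_t$. In case (b), every iteration uses the union of these codebooks. The encoder returns a nearest codeword. The total rate in (a) and the rate in (b) are at most $2d$ for large $m$, so we may take $K'=3K$.

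Note that $\operatorname{Re}\bar\phi_j\phi_t=|\phi_t|^2e^{(j-t)\theta^2}\cos((j-t)\theta)$. Since $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$, for large $m$ we have

$$\operatorname{Re}\bar\phi_{t+1}\phi_t\ge|\phi_t|^2+\theta^2/4,\qquad\operatorname{Re}\bar\phi_j\phi_t\le|\phi_t|^2\quad(j\ne t+1).\tag{12}$$

*Step 2: an auxiliary run.* Consider the run of (1) that always projects onto $\mathcal N_{t+1}$. Write its iterates as $z_t=\phi_tx+\tau_tx'+\beta h_t$, and put $\omega_t=-w_t/\|w_t\|$. If $A_t$ denotes block $t$ of $A$, then $h_t$ is the normalized sign vector of $g_t=\operatorname{Re}A_t^*\omega_{t-1}$. By (5) and Gaussian concentration, w.h.p.

$$Ah_t=G_t+\mu_t,\qquad\mu_t=\lambda_t\omega_{t-1},\qquad\lambda_t=\sqrt{d_t/\pi}+O(L).\tag{13}$$

Set $G_0=Ah_0$ and $\mu_0=0$.

The vectors $Ax,Ax',G_0,\dots,G_T$ are independent and standard. Call them the *base vectors*, and put $N_t=|Ax|+|Ax'|+|G_t|$. W.h.p. all entries of the base vectors have modulus at most $2\sqrt L$, and $\|N_t\|_6\le5m^{1/6}$ for all $t$. Define

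$$\nu_t=\sqrt{d/\pi}\,\|w_t\|/m,\qquad E_t=(1+\nu_t)/\sqrt L,\qquad\sigma_j=\sqrt{d_j/d}\in[1/T,1].$$

*Step 3: the scores.* A nearest codeword maximizes the score $\operatorname{Re}c^*s_{t+1}$. We estimate these scores along the auxiliary run.

Let $w_t^\circ$ be $w_t$ with $Ah_t$ replaced by $G_t$. Entrywise,

$$|w_t-w_t^\circ|\le C(N_t^2|\mu_t|+|\mu_t|^3),\qquad|\mu_t|^3\le C(|w_t|+N_t^3).$$

The second inequality gives $\|\mu_t\|_6^3\le C(\|w_t\|+\sqrt m)$. We also have $\|\mu_t\|_2\le\sqrt d$ and $\|\mu_t\|_3^3\le\|\mu_t\|_2^{3/2}\|\mu_t\|_6^{3/2}$. Therefore

$$\frac1m\|w_t-w_t^\circ\|_1\le C\sqrt{d/m}\,(1+\nu_t)^{1/2}\le\frac{C(1+\nu_t)}L .$$

By Chebyshev's inequality, w.h.p. the inner products of $w_t^\circ/m$ with all base vectors are within $m^{-1/4}$ of their means, for all $t$. These means are given by (11). Hence

$$
\frac{(Ax)^*w_t}m=O(E_t),\qquad\frac{(Ax')^*w_t}m=\tau_t+O(E_t),\qquad\frac{G_j^*w_t}m=\beta\mathbf 1_{j=t}+O(E_t).\tag{14}
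$$

The coordinates of $s_{t+1}$ along $x,x',h_0$ are thus $\phi_t,0,0$, up to $O(E_t)$.

We next claim that w.h.p., for all $j\ge1$ and $t<T$,

$$\max_{h\in S_j}\operatorname{Re}h^*s_{t+1}\le\sigma_j\nu_t+O(E_t),\tag{15}$$

with a matching lower bound when $j>t$.

For $j>t$, block $j$ is independent of $\omega_t$. The claim then follows from concentration of $\|\operatorname{Re}A_j^*\omega_t\|_1/\sqrt{d_j}$ about $\sqrt{d_j/\pi}$.

For $j\le t$, the run depends on $A_j$ only through $g_j$ and $Ah_j$. Apply (6), with $\mathcal F$ generated by the other columns of $A$. Together with (14), it shows that the real part of $s_{t+1}$ on block $j$ is

$$\frac{\|w_t\|}m(g_j\cos\psi+g'\sin\psi)+O(E_t)\,h_j .$$

Gaussian concentration on a grid of angles with mesh $1/m$ gives

$$\sup_\psi\|g_j\cos\psi+g'\sin\psi\|_1/\sqrt{d_j}\le\sqrt{d_j/\pi}+O(L).$$

This proves (15).

*Step 4: comparison with the true run.* Suppose that the true run agrees with the auxiliary run up to time $t<T$. Every set $\mathcal N_j$ available at the next iteration has $\sigma_j=\sigma_{t+1}$.

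If $\nu_t\le2T$, then $E_t=o(\theta^2)$. By (12), (14) and (15), the best point of $\mathcal N_{t+1}$ beats $\mathcal O$ and every other available $\mathcal N_j$. The true run therefore either follows the auxiliary run or enters some $S_j$.

If $\nu_t>2T$, the best point of $S_{t+1}$ has score $\sigma_{t+1}\nu_t+O(E_t)$. Every available codeword outside $\bigcup_jS_j$ has score at most $1+\beta\sigma_{t+1}\nu_t+O(E_t)$. The difference is at least $\nu_t/(3T)-O(E_t)>0$, so the true run enters some $S_j$.

All the sets $S_j$ are orthogonal to $x$. It remains to show that the auxiliary run has $\nu_t>2T$ for some $t<T$.

*Step 5: growth of the largest entry.* Suppose instead that $\nu_t\le2T$ for all $t<T$. This assumption and (14) with $j=t$ give

$$\beta\sqrt m/4\le\|w_t\|\le L^2\sqrt m.\tag{16}$$

Put $X_t=\|Ah_t\|_\infty/\sqrt L$. We first show that

$$X_t\le L^3\quad\Longrightarrow\quad\|w_t\|\le1001\sqrt m.\tag{17}$$

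Choose $\epsilon>0$ with $\epsilon^2=\beta/(576\sqrt K)$. Call a row *quiet* if all its base entries have modulus at most $\epsilon\sqrt L$. By Markov's inequality, w.h.p. at most $m^{1-\epsilon^2/2}$ rows are not quiet.

Entrywise, $|w_t|\le(N_t+|\mu_t|)^3$. Thus (13) and (16) give

$$|\mu_{t+1}|\le\frac{8\sqrt K}{\beta L}(N_t+|\mu_t|)^3 .$$

On quiet rows, induction yields $|\mu_t|\le3\epsilon\sqrt L$ and $|\mu_{t+1}|\le(N_t+|\mu_t|)/2$. The $\ell_6$ norm of $\mu_t$ on these rows is therefore at most $5m^{1/6}$, and the $\ell_2$ norm of $w_t$ on them is at most $1000\sqrt m$. If $X_t\le L^3$, the other rows contribute $o(m)$ to $\|w_t\|^2$. This proves (17).

Whenever $X_t\ge20/\beta$, the row attaining $X_t$ gives

$$\|w_t\|_\infty\ge\tfrac12\beta^3X_t^3L^{3/2}.$$

The same inequality holds w.h.p. at $t=0$. Indeed, $X_0\ge1/2$, and by independence the entries of $Ax$ and $Ax'$ on the maximizing row have modulus at most $L^{1/4}$. In either situation, (13) gives

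$$X_{t+1}\ge\frac{\beta^3\sqrt K}{4(t+1)}\cdot\frac{\sqrt m}{\|w_t\|}\,X_t^3-2.\tag{18}$$

Choose $K$ so that $\beta^3\sqrt K/4004\ge8(20/\beta+2)$. Then (17) and (18) give $X_1\ge20/\beta\ge120$.

Now suppose that $X_t\ge\max(20/\beta,\,t+1)$. Then (18) implies $X_{t+1}\ge X_t^2$, using (17) when $X_t\le L^3$ and (16) otherwise. By induction,

$$X_T\ge120^{2^{T-1}}\ge m.$$

But (13) gives $X_T\le2+\sqrt{d/L}<m$. This contradiction proves the theorem. ∎

## VII. Conclusions

Over $o(\log m)$ rounds, a black box that receives exact polynomial queries of degree $p$ needs $(b_p+o(1))m/\log^{p-1}m$ nats of output to align with a sensing vector. For GD-COPER with a start independent of the measurements, the codewords responsible for the quadratic bound in [1] are therefore not reached during convergence, and nearly linear sample complexity holds for every code. A squared logarithm is unavoidable for guarantees along the trajectory, even with exact projections. The exact logarithmic factor for a single code remains open.
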